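\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{nota}[teo]{Notation}
\newtheorem{rem}[teo]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Cop}{\mathcal{C}_{\rm op}}
\newcommand{\la}{\lambda}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pausa}{\medskip\noindent}

\begin{document}

\title{Optimal block subspace expansions and their convergence\\ in the Hermitian case: a short proof}
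\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\in\C^{n\times n}$ and let $\cX,\cV\subset\C^n$ be subspaces with $1\le d=\dim\cX\le\dim\cV$. For $A$-invariant $\cX$, Arrieta Zuccalli, Massey and Stojanoff determined the $d$-dimensional subspaces $\cW\subset\cV$ for which $\cV+A(\cW)$ has the smallest principal angles with $\cX$. They also bounded the angles between $\cX$ and the iterated optimal expansions, and between $\cX$ and the block Krylov subspaces. These bounds assume that $A$ is Hermitian, that $\cX$ corresponds to its $d$ largest eigenvalues, that there is a gap after the $d$-th eigenvalue, and that $\cV$ satisfies a generic rank condition. We give short proofs of all three theorems, based on the Courant--Fischer principle and the Pythagorean theorem. Under the same assumptions, the proofs bound each principal angle separately, which implies the original estimates for unitarily invariant norms.
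\end{abstract}

\noindent MSC subject classification: 65F15, 15A18, 15A42.

\noindent Keywords: optimal subspace expansion, principal angles, block Krylov subspace.

\section{Introduction}

Projection methods for large eigenvalue problems extract approximate eigenvectors from a search subspace, and they enlarge that subspace when the approximations are not good enough. A basic question about them is how much can be gained by an enlargement of prescribed dimension.

\pausa
Let $A\in\C^{n\times n}$, let $\cX$ be a target subspace of dimension $d$, and let $\cV$ be a search subspace of dimension $r\ge d$. The optimal expansion problem asks for a $d$-dimensional $\cW_0\subset\cV$ such that
\begin{equation}\label{eq problem}
\Theta(\cX,\cV+A(\cW_0))\le\Theta(\cX,\cV+A(\cW))
\qquad\text{for all } \cW\subset\cV \text{ with } \dim\cW=d ,
\end{equation}
where $\Theta$ is the diagonal matrix of principal angles. Ye \cite{Ye} and Jia \cite{Jia} studied the case $d=1$. Arrieta Zuccalli, Massey and Stojanoff \cite[Theorem 3.2]{AMS} found all the solutions for arbitrary $d$. The solutions depend on $\cX$, so they are a benchmark for computable methods.

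\pausa
Repeating the optimal expansion gives subspaces $\cV=\cV_0\subset\cV_1\subset\cdots$. Suppose that $A$ is Hermitian with eigenvalues $\la_1\ge\dots\ge\la_n$, that $\la_d>\la_{d+1}$, that $\cX$ corresponds to $\la_1,\dots,\la_d$, and that $\cX\cap\cV^\perp=\{0\}$. Then \cite[Theorem 3.8]{AMS} states that, for every unitarily invariant norm,
\begin{equation}\label{eq intro}
\|\tan\Theta(\cX,\cV_t)\|\le\mu^t\,\|\tan\Theta(\cX,\cV)\| ,\qquad
\mu=\frac{\la_{d+1}-\la_n}{(\la_d-\la_n)+(\la_d-\la_{d+1})}<1 .
\end{equation}
Under a stronger rank condition on $\cV$, \cite[Theorem 3.9]{AMS} gives a companion bound for block Krylov subspaces.

\pausa
In this note we reprove these three theorems in full. The original proof of \eqref{eq intro} represents the tangents as singular values of a matrix of the form $X_\perp^*V(X^*V)^\dagger$, following Zhu and Knyazev \cite{ZK}. The representation can fail once the orthonormal basis $V$ is multiplied by a polynomial in $A$. This is repaired by a comparison theorem for non-orthonormal bases \cite[Theorem 6.2]{AMS}, whose proof uses several rank reductions, a polar decomposition and a singular value decomposition.

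We avoid the representation altogether. Each principal angle is a min-max of angles between \emph{single vectors} and $\cX$, so the one-vector estimate for the power method carries over to each principal angle. No tangent formula, choice of basis for $\cV$, or singular value inequality for products is needed for this step. There are two further simplifications. In the solution of \eqref{eq problem}, a Pythagorean identity replaces the case of equality in the interlacing inequalities. In the Krylov bound, one elementary inequality replaces the derivative and growth estimates for Chebyshev polynomials in \cite[Section 6.4]{AMS}.

\pausa
The closest earlier argument that we know is that of Hardt and Price \cite[Claim 2.2 and Lemma 2.3]{HP}. They use the min-max formula for the \emph{largest} angle to analyze the noisy power method. We apply their idea to every angle, which is what makes all unitarily invariant norms accessible. From \cite{AMS} we keep the subspace $P_{\cV+A(\cV)}(\cX)$, the orthogonal splitting of $\cV+A(\cV)$, and the shift that gives $\mu$. The auxiliary subspace in the Krylov bound goes back to Gu \cite{Gu} and to Wang, Zhang and Zhang \cite{WZZ}. Angle bounds for polynomial filters and Chebyshev acceleration have a long history; see \cite{Saad,Kny,LZ,DIKM,Sai,ZKN}. We claim no priority for estimates of that type. Our contribution is the shorter route to the theorems of \cite{AMS}, and no result of that paper is used in the proofs.

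\pausa
Section \ref{sec prelim} collects the standard facts that we need, and Section \ref{sec main} states the theorems. Section \ref{sec proofs} derives them from three auxiliary statements, which are proved in Section \ref{sec app}.

\section{Preliminaries}\label{sec prelim}

\noindent{\bf Notation and terminology}. We write $P_\cY$ for the orthogonal projection onto a subspace $\cY\subset\C^n$, $\oplus$ for orthogonal sums, and $|u|$ for the Euclidean norm of a vector. The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. Its Moore--Penrose inverse $M^\dagger$ satisfies $M^\dagger MM^\dagger=M^\dagger$ and $MM^\dagger M=M$. The products $MM^\dagger$ and $M^\dagger M$ are the orthogonal projections onto the range of $M$ and onto $(\ker M)^\perp$.

Real diagonal matrices are compared entrywise. For such matrices and any unitarily invariant norm,
\begin{equation}\label{eq uin}
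0\le D\le D'\quad\Longrightarrow\quad\|D\|\le\|D'\| .
\end{equation}
Indeed, $D=ED'$ with $E$ diagonal and $0\le E\le1$, and $E$ is the average of the two unitary matrices $E\pm i(1-E^2)^{1/2}$.

\pausa
{\bf Principal angles between subspaces}. Fix a subspace $\cX$ of dimension $d\ge1$. For $\dim\cY\ge d$, the principal angles $\theta_j(\cX,\cY)\in[0,\pi/2]$ are defined by $\cos\theta_j(\cX,\cY)=s_j(P_\cX P_\cY)$, $1\le j\le d$. They are the diagonal entries of $\Theta(\cX,\cY)$. All of them are smaller than $\pi/2$ exactly when $P_\cX(\cY)=\cX$, that is, when $\cX\cap\cY^\perp=\{0\}$.

For $u\ne0$, define $\angle(u)\in[0,\pi/2]$ by $\cos\angle(u)=|P_\cX u|/|u|$. The numbers $\cos^2\theta_j(\cX,\cY)$ are the $d$ largest eigenvalues of the compression of $P_\cX$ to $\cY$, whose Rayleigh quotient at $u\in\cY$ is $\cos^2\angle(u)$. By the Courant--Fischer principle \cite[Corollary III.1.2]{Bhatia}, the $j$-th largest eigenvalue is the maximum, over $j$-dimensional subspaces, of the minimum of the Rayleigh quotient. Hence
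\begin{equation}\label{eq minmax}
\theta_j(\cX,\cY)=\min_{\substack{\cU\subset\cY\\ \dim\cU=j}}\ \max_{0\ne u\in\cU}\ \angle(u),\qquad 1\le j\le d .
\end{equation}
Computing the squared Frobenius norm of $P_\cY P_\cX$ with an orthonormal basis $e_1,\dots,e_d$ of $\cX$ gives
\begin{equation}\label{eq trace}
\sum_{j=1}^d\cos^2\theta_j(\cX,\cY)=\sum_{k=1}^d|P_\cY e_k|^2 .
\end{equation}

\pausa
{\bf Chebyshev polynomials}. The Chebyshev polynomial $T_t$ of the first kind has degree $t$ and satisfies $|T_t|\le1$ on $[-1,1]$. For $y\ge1$,
\begin{equation}\label{eq cheb}
T_t(y)=\tfrac12(\rho^t+\rho^{-t}),\qquad \rho=y+\sqrt{y^2-1} ,
\end{equation}
so $T_t$ is increasing on $[1,\infty)$ for $t\ge1$; see \cite[Chapter 1]{MH}.

\section{Main results}\label{sec main}

Section \ref{sec opt} concerns one expansion step for an arbitrary matrix. Section \ref{sec herm} concerns the iteration for a Hermitian matrix. All the statements are proved in Section \ref{sec proofs}.

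\subsection{Solutions of the optimal expansion problem}\label{sec opt}

\begin{nota}\label{not 1}
We fix the following data.
\begin{enumerate}
\item A matrix $A\in\C^{n\times n}$ and subspaces $\cX,\cV\subset\C^n$ with $1\le d=\dim\cX\le r=\dim\cV$.
\item A matrix $V\in\C^{n\times r}$ whose columns are an orthonormal basis of $\cV$, and the residual $R=(1-P_\cV)AV$.
\item The subspaces $\cS=\cV+A(\cV)$, $\ \cN=(1-P_\cV)P_\cS(\cX)$ and $\Cop=R^\dagger(\cN)\subset(\ker R)^\perp$.
\end{enumerate}
\end{nota}

\noindent
The next two statements are \cite[Theorem 3.2 and Corollary 3.4]{AMS}. The standing assumptions made there, that $A(\cX)\subset\cX$, $\cX\not\subset\cV$ and $A(\cV)\not\subset\cV$, are not needed.

\begin{teo}\label{teo opt}
In the setting of Notation \ref{not 1}, the following hold.
\begin{enumerate}
\item Some $d$-dimensional $\cW_0\subset\cV$ satisfies
\begin{equation}\label{eq opt}
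\Theta(\cX,\cV+A(\cW_0))=\Theta(\cX,\cS)=\min_{\cW\subset\cV,\ \dim\cW=d}\Theta(\cX,\cV+A(\cW)) .
\end{equation}
\item $\Cop=R^\dagger(\cX)$, $\ \cN=RR^\dagger(\cX)=R(\Cop)$, and $\cS=\cV\oplus R(\C^r)$.
\item A $d$-dimensional $\cW_0\subset\cV$ satisfies \eqref{eq opt} if and only if $\cW_0=V(\cC_0)$, where $\cC_0\subset\C^r$ has dimension $d$ and $\Cop\subset P_{(\ker R)^\perp}(\cC_0)$. In that case
\[
\cV\oplus\cN\subset\cV\oplus R(\cC_0)=\cV\oplus(1-P_\cV)A(\cW_0)=\cV+A(\cW_0).
\]
\item If $\cV\cap A^{-1}(\cV)=\{0\}$ and $\dim\cN=d$, then the only solution is $\cW_0=V(\Cop)=VR^\dagger(\cX)$, and $\cV+A(\cW_0)=\cV\oplus\cN$.
\end{enumerate}
\end{teo}

\begin{cor}\label{cor opt}
In the setting of Notation \ref{not 1}, let $\cW'=V(\Cop)$. Then $\cW'$ and $\cN=(1-P_\cV)A(\cW')$ have dimension at most $d$, and
\[
\cV+P_\cS(\cX)=\cV\oplus\cN=\cV+A(\cW') .
\]
This subspace has the same principal angles with $\cX$ as $\cS$, so it is optimal among all $\cV+A(\cW)$ with $\cW\subset\cV$. If $\dim\cN=d$, it equals $\cV+A(\cW_0)$ for every $d$-dimensional solution $\cW_0$ of \eqref{eq opt}.
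\end{cor}

\noindent
Thus the iterated optimal expansions of \cite[Algorithm 3.1]{AMS} can be written as
\begin{equation}\label{eq iter}
\cV_0=\cV,\qquad \cS_t=\cV_{t-1}+A(\cV_{t-1}),\qquad \cV_t=\cV_{t-1}+P_{\cS_t}(\cX)\qquad(t\ge1).
\end{equation}
We also consider the block Krylov subspaces $\cK_t=\cV+A(\cV)+\dots+A^t(\cV)$.

\subsection{Convergence for the largest eigenvalues of a Hermitian matrix}\label{sec herm}

\begin{nota}\label{not 2}
We fix the following data.
\begin{enumerate}
\item A Hermitian $A\in\C^{n\times n}$ and an orthonormal basis $x_1,\dots,x_n$ with $Ax_i=\la_ix_i$ and $\la_1\ge\dots\ge\la_n$.
\item An index $1\le d<n$ with $\la_d>\la_{d+1}$, and $\cX=\spn\{x_1,\dots,x_d\}$.
\item A subspace $\cV\subset\C^n$ of dimension $r$, with $d\le r<n$.
\end{enumerate}
\end{nota}

\begin{teo}\label{teo conv}
In the setting of Notation \ref{not 2}, suppose that $\cX\cap\cV^\perp=\{0\}$. Let $\cV_t$ be given by \eqref{eq iter} and $\mu$ by \eqref{eq intro}. Then
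\[
\tan\theta_j(\cX,\cV_t)\le\mu^t\,\tan\theta_j(\cX,\cV)\qquad(1\le j\le d,\ t\ge1).
\]
In particular, \eqref{eq intro} holds for every unitarily invariant norm.
\end{teo}

\begin{teo}\label{teo kry}
In the setting of Notation \ref{not 2}, let $d\le p\le r$ and suppose that $\spn\{x_1,\dots,x_p\}\cap\cV^\perp=\{0\}$. Put $\cH_p=\cV\cap\{x_{d+1},\dots,x_p\}^\perp$. Then $\dim\cH_p=d+r-p$ and $\cX\cap\cH_p^\perp=\{0\}$. Moreover, for $t\ge1$:
\begin{enumerate}
\item If $\la_{p+1}>\la_n$ and $\xi=(\la_d-\la_n)/(\la_{p+1}-\la_n)$, then
\begin{equation}\label{eq kry1}
\tan\theta_j(\cX,\cK_t)\le\frac{\tan\theta_j(\cX,\cH_p)}{T_t(2\xi-1)}\qquad(1\le j\le d).
\end{equation}
Consequently, for every unitarily invariant norm,
\begin{equation}\label{eq kry2}
\|\tan\Theta(\cX,\cK_t)\|\le\frac4\xi\ 3^{-t\min\{\sqrt{\xi-1},\,1\}}\ \|\tan\Theta(\cX,\cH_p)\| .
\end{equation}
\item If $\la_{p+1}=\la_n$, then $\Theta(\cX,\cK_t)=0$.
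\end{enumerate}
\end{teo}

\begin{rem}
These theorems contain \cite[Theorems 3.8 and 3.9]{AMS}. The assumption $\cX\not\subset\cV$ made there implies $r<n$. The rank condition assumed there for $x_1,\dots,x_r$ implies ours for every $p\le r$. Inequality \eqref{eq kry2} is the Krylov bound of \cite{AMS}, and item 2 covers the case in which its constant degenerates to zero.
\end{rem}

\section{Proofs of the main results}\label{sec proofs}

\noindent{\bf The results of Section \ref{sec opt}}. These rest on the following fact, which is part of \cite[Proposition 4.1]{AMS}. Section \ref{app angles} gives a direct proof.

\begin{pro}\label{pro mono}
Let $\cX$ and $\cY\subset\cS$ be subspaces of $\C^n$ with $\dim\cY\ge\dim\cX=d\ge1$. Then $\Theta(\cX,\cS)\le\Theta(\cX,\cY)$, with equality if and only if $P_\cS(\cX)\subset\cY$.
\end{pro}

\begin{proof}[Proof of Theorem \ref{teo opt} and Corollary \ref{cor opt}]
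The map $\cC\mapsto V(\cC)$ is a dimension-preserving bijection from the subspaces of $\C^r$ onto those of $\cV$. Since $y$ and $(1-P_\cV)y$ differ by a vector of $\cV$,
\begin{equation}\label{eq split}
\cV+AV(\cC)=\cV\oplus R(\cC)\qquad\text{and}\qquad \cV+P_\cS(\cX)=\cV\oplus\cN .
\end{equation}
Taking $\cC=\C^r$ gives $\cS=\cV\oplus R(\C^r)$, so $(1-P_\cV)P_\cS=RR^\dagger$. Hence $\cN=RR^\dagger(\cX)$, $\Cop=R^\dagger(\cX)$ and $R(\Cop)=\cN$. This is item 2, and it shows that $\dim\cN\le\dim\Cop\le d$.

By Proposition \ref{pro mono} and \eqref{eq split}, every $\cC$ satisfies $\Theta(\cX,\cV+AV(\cC))\ge\Theta(\cX,\cS)$, and
\[
\text{equality holds}\iff P_\cS(\cX)\subset\cV\oplus R(\cC)\iff\cN\subset R(\cC)\iff\Cop\subset R^\dagger R(\cC).
\]
For the last equivalence, apply $R^\dagger$ in one direction and $R$ in the other. Since $R^\dagger R=P_{(\ker R)^\perp}$ fixes $\Cop$, the last condition holds for every $\cC\supset\Cop$. Such a $\cC$ can be chosen of dimension $d$, because $\dim\Cop\le d\le r$. This proves items 1 and 3.

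Under the hypotheses of item 4, $R$ is injective, because $Rc=0$ means that $Vc\in\cV\cap A^{-1}(\cV)$. The condition becomes $\Cop\subset\cC$. As $\dim\Cop=d$, the only $d$-dimensional solution is $\cC=\Cop$, and \eqref{eq split} gives $\cV+A(\cW_0)=\cV\oplus\cN$.

For the corollary, take $\cC=\Cop$ above. Its last assertion follows from item 3, since $\dim(\cV+A(\cW_0))\le r+d=\dim(\cV\oplus\cN)$ when $\dim\cN=d$.
\end{proof}

\pausa
{\bf The results of Section \ref{sec herm}}. Both theorems follow from the next proposition, proved in Section \ref{app filter}. The lemma after it, proved in Section \ref{app cheb}, only serves to put the constant of \eqref{eq kry1} in the form \eqref{eq kry2}.

\begin{pro}\label{pro filter}
In the setting of Notation \ref{not 2}, let $d\le p<n$. Let $\cH$ be a subspace orthogonal to $x_{d+1},\dots,x_p$ (no condition if $p=d$) with $\cX\cap\cH^\perp=\{0\}$. Let $\phi$ be a polynomial, and let $a>0$ and $b\ge0$ satisfy
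\[
|\phi(\la_i)|\ge a\quad(i\le d),\qquad |\phi(\la_i)|\le b\quad(i>p).
\]
Then every subspace $\cY\supset\phi(A)(\cH)$ has dimension at least $d$, and
\[
\tan\theta_j(\cX,\cY)\le\frac ba\,\tan\theta_j(\cX,\cH)\qquad(1\le j\le d).
\]
\end{pro}

\begin{lem}\label{lem cheb}
For $\xi\ge1$ and $t\ge1$, we have $T_t(2\xi-1)\ge\frac\xi4\,3^{\,t\min\{\sqrt{\xi-1},\,1\}}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{teo conv}]
Since $\cV\subset\cV_{t-1}$, we have $\cX\cap\cV_{t-1}^\perp=\{0\}$. Apply Proposition \ref{pro filter} with $p=d$, $\cH=\cV_{t-1}$, $\cY=\cS_t$ and
\[
\phi(z)=z-\tfrac12(\la_{d+1}+\la_n),\qquad a=\phi(\la_d)>0,\qquad b=\tfrac12(\la_{d+1}-\la_n),
\]
so that $b/a=\mu$. Since $P_{\cS_t}(\cX)\subset\cV_t\subset\cS_t$, Proposition \ref{pro mono} gives the equality in
\[
\tan\theta_j(\cX,\cV_t)=\tan\theta_j(\cX,\cS_t)\le\mu\,\tan\theta_j(\cX,\cV_{t-1}).
\]
Induction on $t$ and \eqref{eq uin} finish the proof.
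\end{proof}

\begin{proof}[Proof of Theorem \ref{teo kry}]
The map $\cV\to\C^p$, $v\mapsto(x_1^*v,\dots,x_p^*v)$, is onto, since no nonzero combination of $x_1,\dots,x_p$ is orthogonal to $\cV$. The subspace $\cH_p$ is the preimage of $\C^d\times\{0\}$. Hence $\dim\cH_p=(r-p)+d$ and $P_\cX(\cH_p)=\cX$, that is, $\cX\cap\cH_p^\perp=\{0\}$.

We can therefore apply Proposition \ref{pro filter} with $\cH=\cH_p$, $\cY=\cK_t$ and $\deg\phi\le t$. If $\la_{p+1}>\la_n$, then $\xi>1$, and we take
\[
\phi(z)=T_t\Big(2\,\frac{z-\la_n}{\la_{p+1}-\la_n}-1\Big),\qquad a=T_t(2\xi-1),\qquad b=1 .
\]
This gives \eqref{eq kry1}, and \eqref{eq kry2} follows from Lemma \ref{lem cheb} and \eqref{eq uin}. If $\la_{p+1}=\la_n$, we take $\phi(z)=z-\la_n$, $a=\la_d-\la_n$ and $b=0$.
\end{proof}

\section{Appendix: the auxiliary results}\label{sec app}

\subsection{Principal angles of nested subspaces}\label{app angles}

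\begin{proof}[Proof of Proposition \ref{pro mono}]
The inequality is immediate from \eqref{eq minmax}. Since $P_\cY=P_\cY P_\cS$, the Pythagorean theorem gives $|P_\cS x|^2-|P_\cY x|^2=\dist(P_\cS x,\cY)^2$ for every $x$. Summing over an orthonormal basis $e_1,\dots,e_d$ of $\cX$ and using \eqref{eq trace},
\[
\sum_{j=1}^d\big(\cos^2\theta_j(\cX,\cS)-\cos^2\theta_j(\cX,\cY)\big)=\sum_{k=1}^d\dist(P_\cS e_k,\cY)^2 .
\]
Every term on either side is nonnegative. So all the angles agree exactly when every $P_\cS e_k$ lies in $\cY$.
\end{proof}

\subsection{Principal angles under a polynomial filter}\label{app filter}

\begin{proof}[Proof of Proposition \ref{pro filter}]
Let $\cU\subset\cH$ attain the minimum in \eqref{eq minmax} for $\theta_j(\cX,\cH)$, and let $0\ne u=\sum_ic_ix_i\in\cU$. Then $\angle(u)\le\theta_j(\cX,\cH)<\pi/2$, so $c_i\ne0$ for some $i\le d$. Hence $\phi(A)u\ne0$. Since $c_i=0$ for $d<i\le p$,
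\[
\tan^2\angle(\phi(A)u)=\frac{\sum_{i>p}|\phi(\la_i)c_i|^2}{\sum_{i\le d}|\phi(\la_i)c_i|^2}
\le\frac{b^2}{a^2}\tan^2\angle(u)\le\frac{b^2}{a^2}\tan^2\theta_j(\cX,\cH).
\]
Thus $\phi(A)(\cU)$ is a $j$-dimensional subspace of $\cY$ on which this bound holds. The case $j=d$ shows that $\dim\cY\ge d$, and \eqref{eq minmax} for $\cY$ gives the claim.
\end{proof}

\subsection{A lower bound for Chebyshev polynomials}\label{app cheb}

\begin{proof}[Proof of Lemma \ref{lem cheb}]
Put $g=\sqrt{\xi-1}$ and $m=\min\{g,1\}$. For $y=2\xi-1=1+2g^2$, the number $\rho$ in \eqref{eq cheb} is
\[
\rho=1+2g^2+2g\sqrt{1+g^2}\ge1+2g+2g^2 .
\]
By convexity, $3^m\le1+2m$. Therefore $3^m\le\rho$, and also
\[
\tfrac\xi2\,3^m\le(1+g^2)\big(\tfrac12+m\big)\le\tfrac12+g+\tfrac32g^2\le\rho .
\]
It follows that $T_t(y)\ge\frac12\,\rho\cdot\rho^{t-1}\ge\frac\xi4\,3^{tm}$.
\end{proof}

\end{document}
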